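\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\op}{\overline{p}}
\newcommand{\oY}{\overline{Y}}
\newcommand{\Om}{\Omega}
\newcommand{\oOm}{\overline{\Omega}}
\newcommand{\na}{\nabla}
\newcommand{\la}{\lambda}
\newcommand{\ve}{\varepsilon}
\newcommand{\pf}{\noindent{\bf Proof.} }
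\newcommand{\step}[1]{\medskip\noindent{\bf Step #1.} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\title{\bf Small-time global controllability from a neighborhood of the boundary
for a Hopf-Cole transformed chemotaxis system, and its failure in dimension one}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Hopf-Cole transform of a Keller-Segel model with logarithmic
sensitivity, with a vector control in the chemical equation. Tao and Zhang proved
that it is locally exactly controllable to small trajectories. We show that whether
the smallness can be removed depends on the dimension. If $n\geq2$ and the control
region is a neighborhood of the boundary, however thin, then every regular initial
state with nonnegative density can be steered exactly to every such trajectory in
every time $T>0$. If $n=1$ and the control region misses an interval, this is false
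for controls of any size: the radius of the largest ball that can be steered to the
equilibrium is at most $e^{-1/(CT)}$ for small $T$. This order is sharp when the
control region is a neighborhood of the boundary.
\end{abstract}

\noindent{\bf Key Words.} Global exact controllability, chemotaxis, Hopf-Cole
transformation, minimal time

\noindent{\bf Mathematics Subject Classification (2020).} 35K55, 93B05, 92C17

\section{Introduction and the main results}

Cells that consume a chemical and respond to its relative variations are described,
with all constants set equal to one, by
\begin{equation}\label{ks}
u_t=\Delta u-\na\cdot(u\na\ln c),\qquad c_t=\Delta c-uc .
\end{equation}
Here $u$ is the cell density and $c$ is the concentration of the chemical. Systems
of this kind appear in models of tumor angiogenesis (see \cite{LSN}). The Hopf-Cole
transformation $\bv=-\na\ln c$ removes the singularity at $c=0$. In \cite{TZ}, Tao
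and Zhang introduced the following control problem for the transformed system:
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
u_t-\Delta u=\na\cdot(u\bv),& (x,t)\in Q,\\
\bv_t-\Delta\bv=\na(u-|\bv|^2)+\chi_\omega\bh,& (x,t)\in Q,\\
u=\op,\quad \bv=0,& (x,t)\in\Gamma\times(0,T),\\
(u,\bv)(x,0)=(u_0,\bv_0)(x),& x\in\Om .
\end{array}\right.
\end{equation}
In (\ref{sys}), $\Om\subset\R^n$ is a bounded domain with $C^\infty$ boundary
$\Gamma$, $Q=\Om\times(0,T)$, $\op>0$ is a constant, $\omega\subset\Om$ is a nonempty
open set, and the control $\bh$ takes values in $\R^n$.

For $n\leq3$ and arbitrary $\omega$, the main theorem of \cite{TZ} gives exact
controllability to a trajectory under two smallness assumptions. The trajectory
starts near the equilibrium $(\op,0)$, from data satisfying a sign condition, and
$(u_0,\bv_0)$ lies within a distance $\delta$ of these data, where $\delta$ depends
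on $T$. The purpose of this paper is to find out whether these assumptions belong to
the problem or to the method.

Local controllability results for other chemotaxis models can be found in
\cite{CG,GZ}. Recently, Tao and Yang \cite{TY} obtained small-time global
controllability of chemotaxis-fluid systems, using two scalar Neumann controls
together with boundary controls for the velocity. We do not know of an earlier result
for (\ref{sys}) with large data. There is in fact a reason to expect a negative
answer. When $u=0$ and $\bv$ is a gradient, the second equation is the viscous Burgers
equation. In one dimension, this equation is not globally null controllable in small
time, even from both endpoints (Guerrero and Imanuvilov \cite{GI}), and small data of
size $\delta$ need a time of order $1/|\ln\delta|$ (Fern\'andez-Cara and Guerrero
\cite{FG}). The small-time global results of \cite{Ch,Ma} use an additional force
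acting on the whole domain.

Fix $r>n+2$ and put
$$\mathcal D=\big\{(u_0,\bv_0)\in W^{2-\frac2r,r}(\Om)^{1+n}:\ u_0\geq0,\
(u_0,\bv_0)=(\op,0)\ \text{on}\ \Gamma\big\}.$$
As in \cite{TZ}, controls belong to $L^r(Q)$ and solutions to $W^{2,1}_r(Q)$. By a
\emph{trajectory} we mean a solution on $[0,T]$ with $\bh=0$ and initial value in
$\mathcal D$. We say that $\omega$ is a neighborhood of the boundary if
\begin{equation}\label{collar}
\Om\setminus\omega\ \text{is a compact subset of}\ \Om .
\end{equation}
Finally, let $\delta(T)\in[0,\infty]$ be the supremum of all $\delta\geq0$ such that
every $(u_0,\bv_0)\in\mathcal D$ with
$\|(u_0-\op,\bv_0)\|_{W^{2-2/r,r}(\Om)}\leq\delta$ can be steered to $(\op,0)$ at
time $T$.

The main results are the following.

\begin{theorem}\label{t1}
Let $n\geq2$ and assume (\ref{collar}). For every $T>0$, every trajectory
$(\overline u,\overline\bv)$ and every $(u_0,\bv_0)\in\mathcal D$, there is a control
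$\bh\in C^\infty(\overline Q)$ such that the solution of (\ref{sys}) exists on
$[0,T]$ and satisfies
$$u>0\ \text{in}\ \oOm\times(0,T],\qquad
u(\cdot,T)=\overline u(\cdot,T),\qquad \bv(\cdot,T)=\overline\bv(\cdot,T).$$
In particular, $\delta(T)=\infty$ for all $T>0$.
\end{theorem}

\begin{theorem}\label{t2}
Let $n=1$ and $\Om\setminus\overline\omega\neq\emptyset$. There are $C,T_0>0$ such
that
$$\delta(T)\leq e^{-1/(CT)}\qquad\text{for}\ 0<T\leq T_0 .$$
If (\ref{collar}) holds as well, then $\delta(T)\geq e^{-C/T}$ for $0<T\leq T_0$.
\end{theorem}

Thus, when $\omega$ is a neighborhood of the boundary which is not dense in $\Om$,
system (\ref{sys}) is globally exactly controllable to trajectories in arbitrarily
small time if and only if $n\geq2$.

\begin{remark}
Theorem \ref{t1} removes both smallness assumptions of \cite{TZ}, with the same class
of controls and with no control in the equation of the cells. The price is the
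condition (\ref{collar}). We do not know whether the theorem holds for every
$\omega$, and we do not estimate the size of the control.
\end{remark}

\begin{remark}
The control in (\ref{sys}) need not be a gradient, and the proof of Theorem \ref{t1}
relies on this. The fields $\bv$ that we construct have a very large curl. Hence the
theorem concerns (\ref{sys}), and cannot be carried back to (\ref{ks}).
\end{remark}

The proof of Theorem \ref{t1} starts from the observation that $\bv=\bw-\na\ln c$,
where $\bw$ solves the heat equation and $c$ solves a linear equation with growth rate
$|\bw|^2-u$. A concentrated vortex of $\bw$ therefore produces a large amount of $c$
near its center, and then disappears by diffusion. Such vortices can be placed in the
uncontrolled region by null controllability of the heat equation. We have no useful
information on what happens to $c$ while they are being placed. Nevertheless, the
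Knaster-Kuratowski-Mazurkiewicz lemma \cite{KKM} provides strengths for which all the
vortices produce the same amount, and this is enough to control $\bv$ approximately.
We can justify this stage only in the absence of cells. So we first expel the cells
with a strong viscous shock, and at the end we bring in new ones with the explicit
solution $\bv=Ae^{-k^2t}(\cos kx_2,\sin kx_2,0,\dots,0)$.

Several general ideas are borrowed. Passing through large solutions is in the spirit of
the return method \cite{Co}. The use of quadratic effects of large controls goes back
at least to \cite{AS}. Preparing a state which is later erased by diffusion is the
principle of the well-prepared dissipation method \cite{Ma,CMS}. The local step is a
time iteration of the kind used in \cite{ACU} (see also \cite{Ma2}).

Theorem \ref{t2} is the analogue of the results of \cite{FG,GI}. The new difficulty is
that a large control may send an arbitrarily large mass of cells through the
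uncontrolled region. They consume the chemical, so that the Harnack inequality for $c$
is lost. We rule this out with two barrier curves, which are sample paths of a
suitable diffusion process.

The paper is arranged in the following way. Section 2 reduces the problem to the
construction of solutions without boundary conditions. Section 3 contains the three
stages described above. Section 4 gives the a priori estimate in dimension one. Both
theorems are proved in Section 5.

\section{Local solutions and their extension}

Write $Y=(u,\bv)$. Without control, the equations in (\ref{sys}) read
\begin{equation}\label{eq}
Y_t-\Delta Y=\na\cdot F(Y),\qquad F(Y)=\big(u\bv,(u-|\bv|^2)I\big).
\end{equation}
A \emph{local solution} in $O\times[a,b]$, with $O$ open, is a bounded continuous
function satisfying (\ref{eq}) in the sense of distributions. By interior parabolic
regularity it is smooth for $t>a$. Two local solutions on adjacent time intervals which
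agree in $O$ at the common time form a local solution. We also recall that for data in
$\mathcal D$ and $\bh=0$, system (\ref{sys}) has a unique solution for a short time.
As long as it exists, it is smooth and satisfies $u>0$ for $x\in\oOm$ and $t>0$.

After a translation, $\oOm$ lies in an open ball $B\subset\{1<x_n<R\}$. Let $L$ be the
diameter of $B$, and let $\T=\R^n/(2\pi N_0\mathbb Z)^n$ with an integer $N_0\geq L$.
Then $B$ and $B+L\be_1$ are disjoint subsets of $\T$. We denote by $\|\cdot\|$ the
supremum norm in $x$, and by $C$ a large constant which may change from line to line.

\begin{lemma}\label{stab}
Consider (\ref{eq}) on $\T$ or $\R^n$, with a given smooth bounded force added to the
equation of $\bv$. For bounded uniformly continuous data there is a unique solution,
which exists as long as it is bounded, and $u\geq0$ is preserved. Let $\oY$ be a
solution on $[0,\tau]$ with $\|\oY\|\leq K$, where $K\geq1$. Then $Y$ exists on
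$[0,\tau]$ and
$$\|Y(t)-\oY(t)\|\leq Ce^{CK^2\tau}\|Y(0)-\oY(0)\|,$$
provided that the right-hand side is at most $1$. Here $C=C(n)$.
\end{lemma}

\pf Use Duhamel's formula and $\|\na e^{t\Delta}f\|\leq Ct^{-1/2}\|f\|$. While the
difference is at most $1$, it at most doubles on intervals of length $1/(CK^2)$. The
sign of $u$ follows from the maximum principle. \epf

Part (i) of the next lemma is a relative entropy inequality, as in \cite{MMP}.

\begin{lemma}\label{dens}
Let $u\geq0$ be a smooth solution of $u_t-\Delta u=\na\cdot(u\bv)$ on
$\T\times[0,\tau]$, or a rapidly decreasing one on $\R^n\times[0,\tau]$.

{\rm(i)} Let $\bv=\bV+\bz$, and let $m$ solve $m_t-\Delta m=\na\cdot(m\bV)$, where
$m>0$ and $m,1/m,\bV$ are bounded with their derivatives. For $p\geq2$,
$$\frac{d}{dt}\int u^pm^{1-p}dx\leq\frac{p^2}{4}\|\bz\|^2\int u^pm^{1-p}dx .$$

{\rm(ii)} If $\|\bv\|\leq K$ with $K\geq1$, then for $p\geq1$,
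$$\sup_t\|u(t)\|\leq C\|u(0)\|+CK^{n/p}\sup_t\|u(t)\|_{L^p}.$$
\end{lemma}

\pf With $\rho=u/m$, the derivative in (i) equals
$-p(p-1)\int m\rho^{p-2}\na\rho\cdot(\na\rho+\rho\bz)\,dx$, and Young's inequality
applies. For (ii), let $S=\sup_t\|u(t)\|$. Duhamel's formula on $[\max(0,t-s),t]$,
with $s\leq1$, gives
$S\leq\|u(0)\|+Cs^{-n/(2p)}\sup_t\|u\|_{L^p}+CK\sqrt s\,S$. Choose $s$ with
$CK\sqrt s=1/2$. \epf

The only known controllability result that we use is the following.

\begin{lemma}\label{FI}
Let $O$ be a smooth bounded domain, let $G\subset O$ be open and nonempty, and let $A$
be a bounded coefficient. For $0<\tau\leq1$ and $Z_0\in L^2(O)^N$, there is $f$ with
$\|f\|_{L^2(G\times(0,\tau))^N}\leq e^{C/\tau}\|Z_0\|_{L^2}$ such that the solution of
$$Z_t-\Delta Z=\na\cdot(AZ)+\chi_Gf,\qquad Z|_{\partial O}=0,\qquad Z(0)=Z_0,$$
vanishes at $t=\tau$. The constant depends only on $O,G,N$ and $\|A\|_{L^\infty}$.
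\end{lemma}

This is the usual consequence of the Carleman estimate of Fursikov and Imanuvilov
\cite{FI} (see also \cite{FG2}). All components are controlled, so one applies the
scalar estimate to each component of the adjoint system and absorbs the first order
terms.

\begin{lemma}\label{load}
Let $\bw^0,\bw^1$ be smooth solutions of the heat equation on $\T\times[a,b]$. There is
$\bw\in C^\infty(\T\times[a,b])$ which solves the heat equation in $\Om\times[a,b]$,
equals $\bw^0$ near $t=a$, and equals $\bw^1$ near $t=b$.
\end{lemma}

\pf Let $a<a'<b'<b$ with $b'-a'\leq1$, and let $B'$ be a ball with
$\oOm\subset B'\Subset B$. Apply Lemma \ref{FI} in $B$, with $A=0$ and
$G=B\setminus\overline{B'}$, to steer $(\bw^0-\bw^1)(a')$ to zero at time $b'$. Extend
the solution $Z$ by $\bw^0-\bw^1$ for $t<a'$ and by zero for $t>b'$. It solves the heat
equation in $B'\times(a,b)$, so it is smooth there. Take
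$\bw=\bw^1+\chi Z+(1-\chi)\vartheta(t)(\bw^0-\bw^1)$, where $\chi\in C_c^\infty(B')$
equals $1$ on $\oOm$, and $\vartheta$ is smooth, equal to $1$ near $a$ and to $0$ near
$b$. \epf

In the rest of this section, $n\geq1$ and (\ref{collar}) holds. Put
$\Om_j=\{x\in\Om:\operatorname{dist}(x,\Gamma)>jd\}$. We fix $d$ so small that
$\Om\setminus\omega\subset\Om_2$ and that normal coordinates are valid up to distance
$3d$ from $\Gamma$.

\begin{proposition}\label{local}
Let $\oY$ be a smooth solution of (\ref{eq}) on $\oOm\times[0,\tau]$, with
$\tau\leq1$. There is $C$, depending only on $\Om,d$ and $\sup\|\oY\|$, with the
following property. If $Y_0\in C(\oOm)$ and
$\beta:=e^{C/\tau}\|Y_0-\oY(0)\|\leq1/2$, there is a local solution $Y$ in
$\Om_1\times[0,\tau]$ with $Y(0)=Y_0$, $Y(\tau)=\oY(\tau)$ and $|Y-\oY|\leq\beta$.
\end{proposition}

\pf Write $F(\oY+Z)=F(\oY)+AZ+F_2(Z)$, with $F_2$ quadratic. Fix a ball
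$G\Subset\Om\setminus\overline{\Om_1}$ and $\chi\in C_c^\infty(\Om\setminus\overline G)$
with $\chi=1$ on $\Om_1$. The Dirichlet heat semigroup satisfies
$\|e^{t\Delta}\na\cdot f\|\leq Ct^{-1/2}\|f\|$.

Consider a time interval of length $s$ and an initial error $Z_0$ with $\|Z_0\|=\ve$.
Let $Z$ be given by Lemma \ref{FI}. The part of $Z$ due to $Z_0$ is bounded by $C\ve$.
The part due to the control has zero initial value. By interior estimates, it is
bounded on the support of $\chi$ by a constant times its $L^2$ norm. Hence
$|\chi Z|\leq e^{C/s}\ve$. If this is small, the problem
$$E_t-\Delta E=\na\cdot\big(AE+F_2(\chi Z+E)\big)$$
with zero initial and boundary values has a solution with $|E|\leq C\sup|\chi Z|^2$.
The function $\oY+\chi Z+E$ is a local solution in $\Om_1$. So there is $C_0$ such that,
if $e^{C_0/s}\ve\leq1$, the error stays below $e^{C_0/s}\ve$, and the new error, the
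final value of $E$, is at most $e^{2C_0/s}\ve^2$.

Repeat this on consecutive intervals of lengths $s_j=\frac\tau3(\frac23)^j$, $j\geq0$,
with initial errors $\ve_j$. The numbers $\beta_j=e^{4C_0/s_j}\ve_j$ satisfy
$\beta_{j+1}\leq\beta_j^2$ and bound the error on the $j$-th interval. The result
follows with $C=12C_0$. \epf

We now show that a local solution can be realized by the control $\bh$ alone.

\begin{proposition}\label{ext}
Let $0<2t_0<t_2<T$. Let $Y^0$ be the solution of (\ref{sys}) on $[0,2t_0]$ with $\bh=0$
and data in $\mathcal D$, and let $\oY$ be a trajectory. Suppose that a local solution
in $\Om_1\times[t_0,t_2]$ with nonnegative density joins $Y^0(t_0)$ to $\oY(t_2)$.
Then some $\bh\in C^\infty(\overline Q)$ steers $Y^0(0)$ to $\oY(T)$, and $u>0$ in
$\oOm\times(0,T]$.
\end{proposition}

\pf Extend the local solution by $Y^0$ for $t<t_0$ and by $\oY$ for $t>t_2$, and call
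it $Y^1$. It is smooth in $\Om_1\times(0,T]$, and its density is positive by the strong
maximum principle. Let $\vartheta(t)\in[0,1]$ be smooth, equal to $1$ for $t\leq t_0$
and to $0$ for $t\geq3t_0/2$. Let $\chi\in C_c^\infty(\Om_1;[0,1])$ equal $1$ on
$\Om_2$. Set
$$(\widetilde u,\widetilde\bv)=\chi Y^1+(1-\chi)\big(\vartheta Y^0+(1-\vartheta)\oY\big).$$
This pair satisfies the boundary conditions, and $\widetilde u>0$ for $t>0$. The
residual $\widetilde f=\widetilde u_t-\Delta\widetilde u-\na\cdot(\widetilde u\widetilde\bv)$
is smooth, and it vanishes if $x\in\Om_2$ or $t\notin(t_0,t_2)$.

Let $\Gamma_j$ be the components of $\Gamma$, let
$D_j=\{x\in\Om:\operatorname{dist}(x,\Gamma_j)<3d\}$, and put
$\mu_j(t)=\int_{D_j}\widetilde f\,dx$. In $D_j$ we use normal coordinates
$(y,\rho)\in\Gamma_j\times(0,3d)$, with $dx=a\,dy\,d\rho$. Choose smooth functions
$\beta_j$, supported in $\overline{D_j}\cap\{\rho\leq d\}$, such that
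$$\beta_j|_\Gamma=0,\qquad\int\beta_j\,dx=0,\qquad\int\Delta\beta_j\,dx=1 .$$
Their supremum norms can be made arbitrarily small: cut off $-\rho/|\Gamma_j|$ in a thin
layer, and correct the mean with a fixed interior bump. Hence we may assume that
$u=\widetilde u+\sum_j\mu_j\beta_j$ is positive for $t>0$. The new residual
$f=u_t-\Delta u-\na\cdot(u\widetilde\bv)$ has integral zero over each $D_j$.

Thus $\overline f=\int_0^{3d}af\,d\rho$ has mean zero on $\Gamma_j$. Take
$\kappa\in C_c^\infty(0,d)$ with integral $1$, and define a vector field $\bJ$ by its
coordinates
$$aJ^\rho=\int_0^\rho(af-\kappa\overline f)\,d\rho',\qquad
aJ^y=\kappa(\rho)\na_\Gamma\Delta_\Gamma^{-1}\overline f .$$
If $n=1$, then $\overline f=0$ and $J^y$ is absent. The field $\bJ$ is smooth, vanishes
for $\rho=0$ and for $\rho\geq2d$, and satisfies $\na\cdot\bJ=f$. With
$\bv=\widetilde\bv+\bJ/u$, the first equation of (\ref{sys}) and the boundary conditions
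hold. Finally, $\bh=\bv_t-\Delta\bv-\na(u-|\bv|^2)$ is smooth, and it vanishes if
$x\in\Om_2$ or $t\notin(t_0,t_2)$. In particular, $\bh=\chi_\omega\bh$ in $Q$. \epf

\section{Global approximate controllability for $n\geq2$}

We shall use the following form of the Hopf-Cole transformation. If $c>0$ solves
\begin{equation}\label{hc}
c_t=\Delta c-2\bw\cdot\na c+(|\bw|^2-u)c,
\end{equation}
then $\varphi=-\ln c$ and $\bv=\bw+\na\varphi$ satisfy
\begin{equation}\label{hj}
\varphi_t-\Delta\varphi+|\bv|^2=u,\qquad
\bv_t-\Delta\bv=\na(u-|\bv|^2)+(\bw_t-\Delta\bw).
\end{equation}
In particular, smooth solutions of (\ref{eq}) on $\T$ with $u=0$ are global. For them
$\|\bv(t)\|$ is nonincreasing, because
$(\partial_t-\Delta+2\bv\cdot\na)|\bv|^2=-2|\na\bv|^2$.

In the first stage we remove the cells.

\begin{proposition}\label{out}
Let $(u_0,\bv_0)\in C^\infty(\oOm)$ with $u_0>0$, and let $0<\tau\leq1$. There is
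$\bv_*\in C^\infty(\T)$ with the following property. For every $\ve>0$, some local
solution in $\Om\times[0,\tau]$ with $u\geq0$ joins $(u_0,\bv_0)$ to the restriction of
a state $(u',\bv')\in C^\infty(\T)$ satisfying $u'\geq0$ and
$\|(u',\bv'-\bv_*)\|<\ve$.
\end{proposition}

\pf Write $x=(x',y)$. Extend $u_0$ to a nonnegative function in $C_c^\infty(B)$.
Integrating the last component of an extension of $\bv_0$ in $y$ and cutting off, we
find $\bw_0,\varphi_0\in C_c^\infty(B)$ such that $\bv_0=\bw_0+\na\varphi_0$ in $\Om$
and $\bw_0\cdot\be_n=0$. Let $\bw=e^{t\Delta}\bw_0$ on $\T$. We also regard $\bw$ as a
periodic field on $\R^n$. Note that $\bw\cdot\be_n=0$.

Let $M$ be a large number, to be fixed in Step 3. Let $\la$ be large depending on $M$,
and put $t_\la=M/\la$. Constants $C$ are independent of $M$ and $\la$, and constants
$C_M$ are independent of $\la$.

\step1 We send a shock of speed $\la$ through $B$. Put $g=e^{-\varphi_0}$ on $\R^n$ and
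$\zeta=y-\la t$. Let $\chi_0(y)$ be smooth, equal to $0$ for $y\leq1/2$ and to $1$ for
$y\geq1$. Set
$$c_2(x,0)=g(x',-y),\qquad c_1(x,0)=g(x)-\chi_0(y)e^{-\la y}c_2(x,0),\qquad
c=c_1+e^{-\la\zeta}c_2 .$$
Then $c(\cdot,0)=g$ for $y\geq1$. Let $(u,\bv)$ solve (\ref{eq}) on $\R^n$ with data
$(u_0,\bw(0)-\na\ln c(0))$, which agree with $(u_0,\bv_0)$ in $\Om$. For $t>0$, let
$c_1$ solve (\ref{hc}), and let $c_2$ solve (\ref{hc}) with $\partial_t$ replaced by
$\partial_t+2\la\partial_y$. Since $\bw\cdot\be_n=0$, the function $c$ solves
(\ref{hc}).

Suppose that the solution exists and $\|u\|\leq\la^{1/4}$ on an initial part of
$[0,t_\la]$. Since $\la^{1/4}\sqrt{t_\la}\to0$, Duhamel's formula gives there
$$\|c_j\|+\|\na c_j\|\leq C,\qquad
|c_1-g(x',y)|+|c_2-g(x',2\la t-y)|\leq C_M\la^{-3/4}.$$
Hence $c_j\geq1/C$, and $\eta=\ln(c_1/c_2)$ satisfies $|\eta|\leq C$ and
$|\eta|\leq C|\zeta|+C_M\la^{-3/4}$. Let $\sigma(s)=1/(1+e^s)$ and
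$S=\sigma(\la\zeta+\eta)$. By uniqueness for the equation of $\bv$,
$$\bv=\bw-\na\ln c=\la S\be_n+\bw-(1-S)\na\ln c_1-S\na\ln c_2 .$$
So $|\bv|\leq\la+C$. Since $|\sigma'(s)|\leq e^{-|s|}$, we can write $\bv=\bV+\bz$ with
$$\bV=\la\sigma(\la\zeta)\be_n,\qquad
|\bz|\leq C+C\la e^{-\la|\zeta|}|\eta|\leq C_M\la^{1/4}.$$
In particular, $\int\|\bz\|^2dt\to0$ as $\la\to\infty$.

The bounded solution of $\mu'+(1+\sigma)\mu=1$ on $\R$ takes values in $[1/2,1]$, and
$m=\mu(\la\zeta)$ solves $m_t-\Delta m=\na\cdot(m\bV)$. Lemma \ref{dens} with $p=8n$
yields $\|u\|\leq C\la^{1/8}$. By continuity, the solution exists and all these bounds
hold on the whole of $[0,t_\la]$.

\step2 We show that very few cells remain in $B$. Let $\gamma$ be the bounded solution
of $\gamma'-(1+\sigma)\gamma=-1$. Then $1/2\leq\gamma\leq1$ and $\gamma(-\infty)=1/2$.
The function
$$P(y,t)=\la t+\frac1\la\int_0^{\la\zeta}\gamma(s)\,ds$$
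satisfies $P_t+\Delta P-\bV\cdot\na P=0$ and $0<P_y\leq1$. Since $u$ has Gaussian decay,
$$\frac{d}{dt}\int ue^{\la P/4}dx\leq
\Big(\frac{\la^2}{16}+\frac\la4\|\bz\|\Big)\int ue^{\la P/4}dx .$$
We have $P(\cdot,0)\leq R$ on $B$. For $y\geq0$ we have $P(y,t_\la)\geq M/2-o(1)$ as
$\la\to\infty$. Therefore
$$\int_{\{y>0\}}u(x,t_\la)\,dx\leq\exp\Big[\la\Big(\frac R4-\frac M{16}+o(1)\Big)\Big].$$
The rescaled pair $(\la^{-2}u,\la^{-1}\bv)(x/\la,t/\la^2)$ is a uniformly bounded
solution of (\ref{eq}). Hence $\|\na u(t_\la)\|\leq C\la^3$, and
$\sup_Bu(t_\la)^{n+1}$ is at most $C\la^{3n}$ times the last integral. Given any $K$,
we can thus choose $M$ so that, for all large $\la$,
\begin{equation}\label{few}
u(\cdot,t_\la)\leq e^{-K\la}\quad\text{in}\ B .
\end{equation}

\step3 We let $\bv$ relax on $\T$. Take $\chi\in C_c^\infty(B;[0,1])$ with $\chi=1$ on
$\oOm$, and a point $x_0\in B$. At time $t_\la$, set
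$$u^\sharp=\chi u,\qquad\bv^\sharp=\bw-\na\big[\chi\ln\big(c/c(x_0,t_\la)\big)\big].$$
This is a smooth state on $\T$ which agrees with $(u,\bv)$ in $\Om$, and
$\|\bv^\sharp\|\leq C\la$. Let $(0,\widetilde\bv)$ be the solution on
$\T\times[t_\la,\tau]$ with data $(0,\bv^\sharp)$, and write
$\widetilde\bv=\bw+\na\varphi$ as in (\ref{hj}).

We use the classical semiconcavity argument. Let $N(t)\geq0$ be the maximum of
$\partial_\be^2\varphi$ over $x\in\T$ and unit vectors $\be$. Periodicity gives
$\|\na\varphi\|\leq CN$. By (\ref{hj}),
$$(\partial_t-\Delta+2\widetilde\bv\cdot\na)\partial_\be^2\varphi
=-2|\partial_\be\widetilde\bv|^2-2\widetilde\bv\cdot\partial_\be^2\bw .$$
So $N'\leq-2(N-C)_+^2+C(1+N)\leq-N^2+C$ almost everywhere, and $N\leq C/(t-t_\la)$.
Together with the maximum principle for $|\widetilde\bv|$, this gives
$$\|\widetilde\bv(t)\|\leq\frac{C\la}{1+\la(t-t_\la)} .$$
Apply Lemma \ref{stab} on each of the intervals where
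$2^j\leq1+\la(t-t_\la)\leq2^{j+1}$. The $j$-th one amplifies errors by at most
$C\exp(C2^{-j}\la)$. The total amplification is thus at most $e^{C_1\la}$, with $C_1$
independent of $M$.

Now fix $M$ so that (\ref{few}) holds with $K=C_1+1$. The solution with data
$(u^\sharp,\bv^\sharp)$ then exists up to time $\tau$, and it is within $e^{-\la}$ of
$(0,\widetilde\bv)$. The fields $\widetilde\bv$ are bounded on $[\tau/2,\tau]$ uniformly
in $\la$. By parabolic regularity, $\widetilde\bv(\tau)$ converges in $C^\infty(\T)$ to
some $\bv_*$ along a sequence $\la\to\infty$. \epf

In the second stage we control $\bv$ in the absence of cells. We use the
Knaster-Kuratowski-Mazurkiewicz lemma \cite{KKM} in the following form. Let
$\mathcal S=\{b\in[0,1]^N:\sum b_i=1\}$, and let $E_1,\dots,E_N\subset\mathcal S$ be
closed. If every $b\in\mathcal S$ belongs to some $E_i$ with $b_i>0$, then
$\bigcap_iE_i\neq\emptyset$.

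\begin{proposition}\label{vortex}
Let $\bv_*,\bv^*\in C^\infty(\T)$ and $\tau,\ve>0$. There is
$\bv\in C^\infty(\T\times[0,\tau])$ such that $\bv(0)=\bv_*$,
$\|\bv(\tau)-\bv^*\|<\ve$, and $\bg=\bv_t-\Delta\bv+\na|\bv|^2$ vanishes in
$\Om\times[0,\tau]$.
\end{proposition}

\pf Throughout this proof, $u=0$ in (\ref{hc}). Let $\overline\bw=e^{t\Delta}\bv^*$, and
let $\overline c$ solve (\ref{hc}) with this field and with $\overline c(0)=1$. Fix
$0<\theta<\min(1,\tau)$ such that
\begin{equation}\label{theta}
\|(\overline\bw-\na\ln\overline c)(\theta)-\bv^*\|<\ve .
\end{equation}
We shift the time interval to $[\theta-\tau,\theta]$.

Let $H$ be the heat kernel of $\T$, and let
$\na^\perp=(\partial_2,-\partial_1,0,\dots,0)$. Fix distinct points
$x_1,\dots,x_N\in\T$. For small $\varrho>0$ and $b\in\mathcal S$, set
$$\bW(x,t)=\varrho^{\,n-\frac32}\na^\perp H(x,t+\varrho^2),\qquad
\bw^b=e^{(t+\varrho^2)\Delta}\bv^*+\sum_{i=1}^Nb_i\bW(x-x_i,t).$$
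These fields solve the heat equation for $t>-\varrho^2$. By Lemma \ref{load} on
$[-\varrho^2/2,0]$, there is a smooth field $\bw$ on $\T\times[\theta-\tau,\theta]$ which
solves the heat equation in $\Om$, equals $e^{(t-\theta+\tau)\Delta}\bv_*$ for
$t\leq-\varrho^2/2$, and equals $\bw^b$ for $t\geq0$. We apply the lemma at the vertices
of $\mathcal S$ and take convex combinations, so that $\bw$ is affine in $b$.

Let $c>0$ solve (\ref{hc}) with $c(\theta-\tau)=1$. It depends continuously on $b$. The
field $\bv=\bw-\na\ln c$ starts from $\bv_*$, and $\bg=0$ in $\Om$ by (\ref{hj}). It
remains to choose the points, $\varrho$ and $b$.

In Steps 1 and 2, constants may depend on the points but not on $\varrho$ or $b$, and
limits are taken as $\varrho\to0$, uniformly in $b$. For $0\leq t\leq\theta$ we have
$|\na\cdot\bw|\leq C$ and $|\bw|\leq C\varrho^{-5/2}$. Moreover, $\bW$ is uniformly
bounded outside any fixed neighborhood of the origin. Put $M(t)=\int_\T c\,dx$.

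\step1 We prove that $M(0)/M(\varrho^2)\to0$. Let $p>0$ solve the adjoint equation
$$-p_t=\Delta p+2\na\cdot(p\bw)+|\bw|^2p,\qquad p(\varrho^2)=1 .$$
Then $M(\varrho^2)=\int c(0)p(0)\,dx$, so it suffices to show that
$\min p(0)\to\infty$. The function $q=\ln p$ satisfies
\begin{equation}\label{logp}
-q_t=\Delta q+|\na q+\bw|^2+2\na\cdot\bw .
\end{equation}
Choose $i$ with $b_i\geq1/N$. For $|x-x_i|\leq\varrho$ and $0\leq t\leq\varrho^2$, we
have $|\bw-b_i\bW^\flat|\leq C$, where $\bW^\flat$ is $\bW(x-x_i,t)$ with $H$ replaced
by the Euclidean heat kernel. Let $f=\varrho^{-n/2}f_1((x-x_i)/\varrho)$, where $f_1$ is
a fixed smooth radial function supported in the unit ball with $\int f_1^2=1$. Then
$\na\cdot(f^2\bW^\flat)=0$ and, by scaling,
$\int f^2|\bW^\flat|^2\geq\varrho^{-5}/C$. Consequently,
$$\int f^2|\na q+\bw|^2\geq\frac12\int f^2|\na q+b_i\bW^\flat|^2-C
\geq\frac12\int f^2|\na q|^2+\frac{\varrho^{-5}}{C}.$$
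Also $\int f^2\Delta q\geq-\frac12\int f^2|\na q|^2-C\varrho^{-2}$. Multiplying
(\ref{logp}) by $f^2$ and integrating from $t_1=\varrho^{5/2}$ to $\varrho^2$, we get
$\int f^2q(t_1)\geq\varrho^{-3}/C$. Jensen's inequality gives
$$\int\sqrt{p(t_1)}\,dx\geq C^{-1}\varrho^{\,n}\exp(\varrho^{-3}/C).$$
On $[0,t_1]$ we use $|\na q+\bw|^2\geq\frac12|\na q|^2-|\bw|^2$ in (\ref{logp}), and
obtain $(-\partial_t-\Delta+C\varrho^{-5})\sqrt p\geq0$. Since
$H(\cdot,t_1)\geq e^{-C/t_1}$,
$$\min\sqrt{p(0)}\geq\exp(-C\varrho^{-5/2})\int\sqrt{p(t_1)}\,dx\longrightarrow\infty .$$

\step2 We choose $b$. For a smooth function $\chi(x)$,
\begin{equation}\label{mass}
\frac{d}{dt}\int\chi c\,dx
=\int c\,\big[\Delta\chi+2\bw\cdot\na\chi+\chi(2\na\cdot\bw+|\bw|^2)\big]dx .
\end{equation}
Let $t_*=1/|\ln\varrho|$, and consider the probability measure
$\nu_b=c(x,t_*)\,dx/M(t_*)$. Taking $\chi=1$ gives $M'\geq-CM$. Hence
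$M(t)\leq CM(t_*)$ on $[0,t_*]$, and $M(0)/M(t_*)\to0$ by Step 1.

Suppose that a fixed $\chi$ vanishes near every $x_j$ with $b_j>0$. Then $\bw$ is
bounded on its support, and (\ref{mass}) yields
\begin{equation}\label{conc}
\Big|\int\chi\,d\nu_b\Big|\leq\|\chi\|\frac{M(0)}{M(t_*)}+C_\chi t_*\longrightarrow0 .
\end{equation}
Take smooth $\chi_i$ equal to $1$ near $x_i$ and to $0$ near the other points, and put
$m_i(b)=\int\chi_i\,d\nu_b$. By (\ref{conc}), for small $\varrho$ we have
$\sum_im_i(b)>1/2$ on $\mathcal S$, and $m_i(b)<1/(2N)$ whenever $b_i=0$. So the closed
sets
$$E_i=\{b\in\mathcal S:\ m_i(b)=\max_jm_j(b)\}$$
satisfy the hypothesis of the Knaster-Kuratowski-Mazurkiewicz lemma. We obtain
$b=b(\varrho)$ with $m_1(b)=\dots=m_N(b)$. By (\ref{conc}) again, $\nu_{b(\varrho)}$
converges weakly to $\frac1N\sum_i\delta_{x_i}$.

\step3 On $[t_*,\theta]$, each space derivative of $\bW$ is bounded by
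$C\varrho^{1/2}$ times a power of $|\ln\varrho|$. Let the points run through finer and
finer uniform grids, and take $\varrho$ small enough for each grid. Multiplying $c$ by a
constant does not change $\bv$. We thus get a sequence $(\bw_j,c_j)$ and times
$t_j\to0$ such that
$$c_j(x,t_j)\,dx\rightharpoonup dx,\qquad
\sup_{t_j\leq t\leq\theta}\|\bw_j(t)-\overline\bw(t)\|_{C^l}\to0
\quad\text{for every}\ l .$$
For any smooth final value at time $\theta$, the adjoint solution for $\bw_j$ approaches
the one for $\overline\bw$, uniformly on $\T\times[t_j,\theta]$. By duality,
$c_j(\theta)\rightharpoonup\overline c(\theta)$. By (\ref{mass}) the masses of $c_j$ are
bounded on $[t_j,\theta]$, so parabolic regularity bounds $c_j(\theta)$ in $C^2$. Hence
$c_j(\theta)\to\overline c(\theta)>0$ in $C^1$, and (\ref{theta}) finishes the proof.
\epf

In the third stage we bring in cells from outside $B$.

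\begin{proposition}\label{belt}
Let $Y^*=(u^*,\bv^*)\in C^\infty(\T)$, where $u^*\geq0$ is supported in $B$, and let
$\tau,\ve>0$. There are $\tau'\in(0,\tau)$ and a smooth solution $Y$ of (\ref{eq}) on
$\T\times[0,\tau']$ such that
$$u\geq0,\qquad u(\cdot,0)=0\ \text{in}\ B,\qquad\|Y(\tau')-Y^*\|<\ve .$$
\end{proposition}

\pf Let $k$ be a large integer. Constants are independent of $k$. Put
$t_k=4k^{-2}\ln k$ and
$$\xi=kx_2,\qquad l(t)=Le^{-k^2t},\qquad\Lambda=kl,\qquad
\bV=k\Lambda\,(\cos\xi,\sin\xi,0,\dots,0).$$
The field $\bV$ solves the heat equation, and $|\bV|$ does not depend on $x$. Let
$\bw=e^{t\Delta}\bv^*$. With $v_1^*$ the first component of $\bv^*$, define
$$\Phi(x,t)=\int_0^{2l(t)}v_1^*(x+s\be_1)\,ds,\qquad\bZ=\bv^*+\na\Phi,\qquad
\varphi_a=\Phi-k^{-1}Z_2\sin\xi .$$
We take the initial data
$$u(x,0)=u^*(x-L\be_1),\qquad\bv(0)=\bV(0)+\bv^*+\na\varphi_a(0).$$
Then $\bv=\bV+\bz$ with $\bz=\bw+\na\varphi$, where
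$$\varphi_t-\Delta\varphi+2\bV\cdot\bz+|\bz|^2=u,\qquad\varphi(0)=\varphi_a(0).$$
The field $\bZ$ and its space derivatives are bounded, and so is $\na\varphi_a$.
Moreover, $|\bZ_t|\leq Ck\Lambda$, $\Phi_t=-2k\Lambda Z_1$ and
$|\bV|\,|\bw-\bv^*|\leq C$. Hence
$$\mathcal R:=\partial_t\varphi_a-\Delta\varphi_a+2\bV\cdot(\bw+\na\varphi_a)
=2k\Lambda(1-\cos\xi)(Z_2\sin\xi-Z_1)+O(k).$$
With $\mathcal L=\partial_t-\Delta+2\bV\cdot\na$, the error $E=\varphi-\varphi_a$
satisfies
\begin{equation}\label{err}
\mathcal LE=u-|\bz|^2-\mathcal R,\qquad E(0)=0 .
\end{equation}

\step1 We construct a barrier. Let $X=\Lambda(1+\cos\xi)$ and
$$\Theta=\ln\frac{1+2\Lambda}{1+X}.$$
Then $0\leq\Theta\leq C\ln k$ and $|\Theta_t|\leq k^2$. Also
$\Theta_\xi=\Lambda\sin\xi/(1+X)$, so $|\Theta_\xi|\leq\sqrt\Lambda$ and
$\bV\cdot\na\Theta\geq0$. A direct computation gives
$$\Lambda\sin\xi\,\Theta_\xi-\Theta_{\xi\xi}
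=\Lambda(1-\cos\xi)\Big[\frac{X^2}{(1+X)^2}+\frac1{2(1+X)}\Big]-\frac{X}{2(1+X)} .$$
The bracket is at least $7/16$. Therefore
\begin{equation}\label{bar}
\mathcal L\Theta\geq\Theta_t-\Delta\Theta+\bV\cdot\na\Theta,\qquad
\pm\Theta_t-\Delta\Theta+\bV\cdot\na\Theta
\geq k^2\Big[\frac\Lambda3(1-\cos\xi)-2\Big].
\end{equation}

Let $m$ solve $m_t-\Delta m=\na\cdot(m\bV)$ with $m(0)=1$. In the variables $\xi$ and
$s=k^2t$, it is $2\pi$-periodic with mean one and solves
$m_s=m_{\xi\xi}+(m\Lambda\sin\xi)_\xi$. Lemma \ref{dens}(ii) in dimension one, with
$p=1$, gives $m\leq Ck$. Since $\Lambda\leq1$ for $s\geq k^2t_k-1$, parabolic smoothing
gives $m(\cdot,t_k)\leq C$. Integrating
$\frac{d}{dt}\int m\Theta=\int m(\Theta_t+\Delta\Theta-\bV\cdot\na\Theta)$ and using
(\ref{bar}), we find
\begin{equation}\label{trap}
\int_0^{t_k}\!\!\int_\T k\Lambda(1-\cos\xi)\,m\,dx\,dt\leq\frac{C\ln k}{k}.
\end{equation}

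\step2 We show that the solution exists on $[0,t_k]$. Suppose that
$\|\bz\|\leq k^{3/4}$ on an initial part of this interval. There
$\int\|\bz\|^2dt\to0$ and $\|\bv\|\leq Ck^2$. Lemma \ref{dens}, with exponents $2$ and
$p=32n$, gives
\begin{equation}\label{ub}
\int\frac{u^2}{m}\,dx+\int u^pm^{1-p}dx\leq C,\qquad
\|u\|_{L^p}\leq Ck,\qquad\|u\|\leq Ck^{17/16}.
\end{equation}
We claim that, for suitable constants $A$ and $A'$,
$$|E|<\Psi:=Ak^{-1}(1+\Theta)+A'kt+\int_0^t\|u\|\,dt' .$$
At a first point where $\pm E=\Psi$, we have $\pm\mathcal LE\geq\mathcal L\Psi$ and
$|\na E|=|\na\Psi|\leq A\sqrt\Lambda$. So $|\bz|^2\leq C(1+A^2)k$ at this point. By
(\ref{err}) and (\ref{bar}),
$$Ck\Lambda(1-\cos\xi)+C(1+A^2)k\geq\frac A3k\Lambda(1-\cos\xi)+(A'-2A)k .$$
This is impossible if $A$, and then $A'$, are large. The claim follows, and with
(\ref{ub}) it gives $\|E\|\leq k^{-7/8}$.

Next, $|\na\bV|\leq Lk^3$. If $\mathcal Lf=0$, then
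$\mathcal L\big((t-t')|\na f|^2+f^2\big)\leq0$ for $0\leq t-t'\leq1/(4Lk^3)$. In this
range, therefore, $\|\na f(t)\|\leq(t-t')^{-1/2}\|f(t')\|$. The right-hand side of
(\ref{err}) is $O(k^2)$. Duhamel's formula, started at $\max(0,t-1/(4Lk^3))$, gives
$$\|\na E\|\leq Ck^{3/2}k^{-7/8}+Ck^{-3/2}k^2\leq Ck^{5/8}.$$
Thus $\|\bz\|\leq Ck^{5/8}$. By continuity, the solution exists and the estimates hold
on $[0,t_k]$. Since $l(t_k)=Lk^{-4}$, at time $t_k$ we have
\begin{equation}\label{end}
\|\bV+\bw-\bv^*\|\to0,\quad\|\varphi\|\leq Ck^{-7/8},\quad
\|\na\varphi\|\leq Ck^{5/8},\quad\|u\|_{L^p}\leq C .
\end{equation}

\step3 We show that $u(t_k)\rightharpoonup u^*$. For $\psi\in C^\infty(\T)$, put
$\psi^t(x)=\psi(x-l(t)\be_1)$. Then $\int u(0)\psi^0=\int u^*\psi$, and
$$\frac{d}{dt}\int u\psi^t
=\int u\big[k\Lambda(1-\cos\xi)\partial_1\psi^t-k\Lambda\sin\xi\,\partial_2\psi^t
+\Delta\psi^t-\bz\cdot\na\psi^t\big].$$
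The last two terms contribute $O(k^{5/8}t_k)\to0$. The first two terms in the bracket
are bounded by $Ck\Lambda(1-\cos\xi)^{1/2}$. Their contribution is at most
$$C\Big(\iint k\Lambda\frac{u^2}{m}\Big)^{1/2}
\Big(\iint k\Lambda(1-\cos\xi)m\Big)^{1/2}.$$
This tends to zero by (\ref{trap}), (\ref{ub}) and $\int_0^\infty k\Lambda\,dt=L$. Since
$\psi^{t_k}\to\psi$ uniformly, the assertion follows.

\step4 We let diffusion improve the convergence. For $\theta\leq1$, write
$[f]=\sup_{0<t\leq\theta}t^{1/4}\|f(t)\|$. By (\ref{end}),
$$\|e^{t\Delta}\na\varphi(t_k)\|\leq C\min\big(k^{5/8},k^{-7/8}t^{-1/2}\big)
\leq Ck^{-1/8}t^{-1/4}.$$
Also, $\|e^{t\Delta}(u(t_k)-u^*)\|$ is at most $Ct^{-1/64}$, and by Step 3 it tends to
zero uniformly for $t$ in compact subsets of $(0,1]$. Hence
$[e^{t\Delta}(Y(t_k)-Y^*)]\to0$.

Let $\widehat Y$ be the solution on $\T$ with data $Y^*$, and let
$D(t)=Y(t_k+t)-\widehat Y(t)$. For small $\theta$, and as long as $Y$ exists, Duhamel's
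formula gives
$$[D]\leq[e^{t\Delta}D(0)]+C\theta^{1/2}[D]+C\theta^{1/4}[D]^2,$$
where $C$ depends only on $n$ and $\|Y^*\|$. Fix $\theta<\tau/2$ such that
$C\theta^{1/2}\leq1/2$ and $\|\widehat Y(\theta)-Y^*\|<\ve$. By continuity, $Y$ exists
up to $\tau'=t_k+\theta$ for large $k$, and $[D]\to0$. This proves the proposition. \epf

\section{An a priori estimate for $n=1$}

We now show that a one-dimensional solution which reaches the equilibrium quickly must
be bounded in the interior, whatever happens outside.

\begin{proposition}\label{apriori}
Let $(u,v)$ be a smooth solution of (\ref{eq}) on $[-4\ell,4\ell]\times[0,T]$ such that
$$u\geq0,\qquad u(\cdot,0)\leq\op+1,\qquad v(\cdot,0)=0,\qquad(u,v)(\cdot,T)=(\op,0).$$
There are $T_0,C>0$, depending only on $\ell$ and $\op$, such that $u+|v|\leq C$ on
$[-\ell/2,\ell/2]\times[0,T]$ if $T\leq T_0$.
\end{proposition}

\pf Both equations are conservation laws, so there are functions $U$ and $\varphi$ with
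$$U_x=u,\quad U_t=U_{xx}+uv,\quad U(x,T)=\op x,$$
$$\varphi_x=v,\quad\varphi_t=\varphi_{xx}-v^2+u,\quad\varphi(x,T)=0 .$$
The function $c=e^{-\varphi}$ solves $c_t=c_{xx}-uc$. It equals $1$ at $t=T$ and an
unknown constant $c_0$ at $t=0$. Put $N=4\op\ell$. Throughout the proof, $T$ is small.

\step1 We construct two barrier curves. Let $v_\pm=\max(\pm v,0)$, let $W$ be a standard
Brownian motion, and solve
$$dX_s=-v_-(X_s,T-s)\,ds+\sqrt2\,dW_s,\qquad X_0=2\ell .$$
All functions are evaluated at $(X_s,T-s)$. We stop at the first time $\sigma$ at which
$s=T$, or $X_s\in\{\ell,3\ell\}$, or $|U|=N$. By It\^o's formula,
$$dU=-uv_+\,ds+\sqrt2\,u\,dW,\qquad d\varphi=(v^2+v_-^2-u)\,ds+\sqrt2\,v\,dW .$$
We discard four events.
\begin{itemize}
\item $U+N$ is a nonnegative supermartingale starting from $3N/2$. So $U=N$ at time
$\sigma$ with probability at most $3/4$.
\item The drift of $(N-U)^2$ is at least $2u^2$, so
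$\mathbb E\int_0^\sigma u^2ds\leq2N^2$. Thus $\int_0^\sigma u^2ds>40N^2$ with
probability at most $1/20$.
\item Let $A_s=\int_0^sv^2ds'+\sqrt2\int_0^sv\,dW$. Then $e^{-A_s}$ is a positive
martingale, so $\min_{s\leq\sigma}A_s<-3$ with probability at most $e^{-3}<1/20$.
\item For small $T$, $\max_{s\leq T}|\sqrt2W_s|>\ell/4$ with probability at most $1/20$.
\end{itemize}
These probabilities add up to less than one. Fix a path outside the four events. Along
it, $U<N$, $X_s<3\ell$ and $\int_0^\sigma u\,ds\leq N\sqrt{40T}\leq1$. Hence
$\varphi\geq-4+\int_0^sv_-^2\,ds'$. If $X_s\leq3\ell/2$, then
$\int_0^sv_-\,ds'\geq\ell/4$, and so $\int_0^sv_-^2\,ds'\geq\ell^2/(16T)$.

Put $t_+=T-\sigma$ and $\gamma_+(t)=X_{T-t}$ for $t\in[t_+,T]$. On this continuous curve,
\begin{equation}\label{curve}
U<N,\qquad c\leq e^4,\qquad
c\leq e^{4-\ell^2/(16T)}\ \text{ wherever }\ \gamma_+\leq3\ell/2 .
\end{equation}
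The symmetry $(x,v,U)\mapsto(-x,-v,-U)$ gives a corresponding curve $\gamma_-\leq-\ell$
on $[t_-,T]$, on which $U>-N$. We may assume that $t_+\geq t_-$. Since $U$ is
nondecreasing in $x$, we have $|U|<N$ on and between the curves. Therefore
\begin{equation}\label{cells}
\int_{-\ell}^\ell u(x,t)\,dx\leq2N\qquad\text{for}\ t_+\leq t\leq T,
\end{equation}
and either $t_+=0$ or $\gamma_+(t_+)=\ell$.

\step2 We estimate $c$ at $x=\pm\ell$. Let $\psi=\cos(\pi x/2\ell)$, and solve
$$-p_t=p_{xx}-up\ \text{ in }\ (-\ell,\ell)\times(t_+,T),\qquad p(\pm\ell,t)=0,\qquad
p(\cdot,T)=\psi .$$
Then $0\leq p\leq\psi$. The Dirichlet heat kernel $G_s$ of $(-\ell,\ell)$ satisfies
$$G_s(x,y)\psi(y)\leq Cs^{-1/2}\psi(x).$$
Indeed, let $a$ and $b$ be the distances of $x$ and $y$ to the endpoint nearest to $x$.
Comparison with the half-line gives
$G_s(x,y)\leq s^{-1/2}e^{-(a-b)^2/4s}\min(1,ab/s)$, and one treats the cases $b\leq2a$
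and $b>2a$ separately.

Duhamel's formula and (\ref{cells}) now give $p\geq(1-C\sqrt T)\psi\geq\psi/2$. In
particular, $|p_x(\pm\ell,t)|\geq1/C$. Since
$\frac{d}{dt}\int pc\,dx=\sum_\pm(|p_x|c)(\pm\ell,t)$ and $c(\cdot,T)=1$, we obtain
\begin{equation}\label{side}
\int_{-\ell}^\ell\psi\,c(x,t_+)\,dx+\int_{t_+}^T\big(c(\ell,t)+c(-\ell,t)\big)dt\leq C .
\end{equation}
For $a>0$, define
$$P_\pm(a,t)=\int_{t_+}^t\frac{a\,e^{-a^2/4(t-s)}}{\sqrt{4\pi}\,(t-s)^{3/2}}\,
c(\pm\ell,s)\,ds .$$
These are nonnegative solutions of the heat equation on the half-line with boundary
values $c(\pm\ell,t)$. By (\ref{side}), $P_\pm(a,t)\leq Ce^{-1/(CT)}$ for
$\ell/8\leq a\leq2\ell$.

\step3 We prove that $t_+=0$. Otherwise $\gamma_+(t_+)=\ell$, and the parabolic boundary
of the region $\{\ell<x<\gamma_+(t),\ t_+<t\leq T\}$ consists of the line $x=\ell$ and
the curve $\gamma_+$. The function $c$ is a subsolution of the heat equation. Let
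$\kappa=\ell/(8T)$. By (\ref{curve}) and the maximum principle, in this region
$$c(x,t)\leq P_+(x-\ell,t)+e^{4-\ell^2/(16T)}+e^{4+\kappa(x-3\ell/2)+\kappa^2t}.$$
At $(5\ell/4,T)$, the left-hand side is $1$ and the right-hand side is at most
$Ce^{-1/(CT)}$. This is a contradiction for small $T$.

\step4 We derive the pointwise bounds. By (\ref{side}), $c_0\leq C$. The maximum
principle gives
$$c\leq c_0+P_+(\ell-x,t)+P_-(\ell+x,t)\leq c_0+Ce^{-1/(CT)}
\qquad\text{for}\ |x|\leq7\ell/8 .$$
Taking $t=T$, we get $c_0\geq1/2$. By (\ref{cells}), the function
$f=uc\,\chi_{\{|x|<7\ell/8\}}$ is bounded in $L^\infty(0,T;L^1(\R))$. Hence
$c_1=-\int_0^te^{(t-s)\Delta}f\,ds$ satisfies $|c_1|\leq C\sqrt T$ and
$\|\partial_xc_1(t)\|_{L^4}\leq C$. The remainder $c-c_0-c_1$ is a bounded solution of
the heat equation for $|x|<7\ell/8$, with zero initial value. So it is $O(T)$, together
with its $x$-derivative, for $|x|\leq3\ell/4$. On this interval, therefore, $c\geq1/4$
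and $\|v(t)\|_{L^4}\leq C$.

Let $\chi\in C_c^\infty((-3\ell/4,3\ell/4);[0,1])$ equal $1$ for $|x|\leq5\ell/8$. Put
$\eta=\chi^4$ and $S=\sup_{x,t}\eta u$. Then
$$(\partial_t-\partial_x^2)(\eta u)=(\eta uv-2\eta'u)_x+(\eta''u-\eta'uv).$$
We have $|\eta'|u\leq CS^{3/4}u^{1/4}$ and $|\eta''|u\leq CS^{1/2}u^{1/2}$. By
(\ref{cells}), the first bracket is bounded in $L^4$, and the second in $L^2$, by
$C(1+S)$. Duhamel's formula gives $S\leq C+CT^{3/8}(1+S)$, so $u\leq C$ for
$|x|\leq5\ell/8$. Repeating the decomposition of $c$ on this interval, now with a
bounded source, we get $|v|\leq C$ for $|x|\leq\ell/2$. \epf

\section{The proof of the main results}

\noindent{\bf Proof of Theorem \ref{t1}.} Let $\oY$ be the target trajectory. Choose
$t_0\in(0,T/4)$ such that the free solution $Y^0$ with data $(u_0,\bv_0)$ exists on
$[0,2t_0]$. Put $t_1=T/2$ and $\tau=\min(1,T/8)$. We claim that for every $\ve>0$ there
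is a local solution in $\Om\times[t_0,t_1]$, with $u\geq0$, which starts from $Y^0(t_0)$
and ends within $\ve$ of $\oY(t_1)$ in $C(\oOm)$.

Extend $\oY(t_1)$ to $Y^*\in C^\infty(\T)$, with a nonnegative density supported in $B$.
Proposition \ref{belt} gives $\tau'<\tau$ and data $(u_2,\bv_2)$, with $u_2\geq0$ and
$u_2=0$ in $B$, whose solution is within $\ve/2$ of $Y^*$ at time $\tau'$. By Lemma
\ref{stab}, there is $\ve_1>0$ such that all data within $\ve_1$ of $(u_2,\bv_2)$ arrive
within $\ve$ of $Y^*$.

Let $\bv_*$ be given by Proposition \ref{out} for the state $Y^0(t_0)$ and the time
$\tau$. Proposition \ref{vortex} steers $(0,\bv_*)$ to within $\ve_1/2$ of $(0,\bv_2)$
in the time $t_1-t_0-\tau-\tau'>0$, with a force $\bg$ which vanishes in $\Om$. By Lemma
\ref{stab}, there is $\ve_2>0$ such that the same force steers all data within $\ve_2$
of $(0,\bv_*)$ to within $\ve_1$ of $(0,\bv_2)$.

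We now apply Proposition \ref{out} with accuracy $\ve_2$, and then the force $\bg$. Next
we add $u_2$ to the density, which does not change the state in $\Om$, and solve
(\ref{eq}) on $\T$ for the time $\tau'$. The restrictions of these solutions to $\Om$
form the required local solution. This proves the claim.

Let $t_2=t_1+\tau$. The density $\overline u$ has a positive lower bound on
$\oOm\times[t_1,t_2]$. So, for small $\ve$, Proposition \ref{local} continues the local
solution in $\Om_1$, with positive density, until it equals $\oY$ at time $t_2$.
Proposition \ref{ext} then provides the control. \epf

\noindent{\bf Proof of Theorem \ref{t2}.} After a translation,
$[-4\ell,4\ell]\subset\Om\setminus\overline\omega$ for some $\ell>0$. Fix a nonzero
$\vartheta\in C_c^\infty((-\ell/4,\ell/4);[0,1])$. Consider the data
$(\op+\alpha\vartheta,0)$ with $0<\alpha\leq\alpha_0$, where $\alpha_0\leq1$ is a small
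constant. By Lemma \ref{stab}, the solution $\widehat Y=(\widehat u,\widehat v)$ of
(\ref{eq}) on $\R$ with these data satisfies $\|\widehat Y-(\op,0)\|\leq C\alpha$ for
$t\leq1$. Testing its first equation with $\vartheta$, we get, for small $T$,
\begin{equation}\label{free}
\int\vartheta\,(\widehat u(T)-\op)\,dx\geq\alpha\int\vartheta^2dx-CT\alpha
\geq\alpha/C .
\end{equation}

Suppose that some control steers these data to $(\op,0)$ at time $T$, and let $Y$ be the
controlled solution. It has $u\geq0$ by the maximum principle, and it is smooth on
$[-4\ell,4\ell]\times[0,T]$. By Proposition \ref{apriori}, for $|x|<\ell/2$ the difference
$D=Y-\widehat Y$ satisfies
$$D_t-D_{xx}=(AD)_x,\qquad D(0)=0,\qquad|A|+|D|\leq C,$$
where $C$ does not depend on $T$, $\alpha$ or the control. Let
$\chi\in C_c^\infty(-\ell/2,\ell/2)$ equal $1$ for $|x|\leq3\ell/8$, and put
$\rho=\chi e^{-\kappa|x|}$ with $\kappa\geq1$. Then
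$$\frac{d}{dt}\int\rho^2|D|^2dx\leq C\int(\rho^2+\rho_x^2)|D|^2dx
\leq C\kappa^2\int\rho^2|D|^2dx+Ce^{-3\kappa\ell/4}.$$
By Gronwall's inequality,
$$\int_{|x|<\ell/4}|D(T)|^2dx\leq Ce^{C\kappa^2T-\kappa\ell/4}.$$
Choose $\kappa=\ell/(8CT)$. Since $Y(T)=(\op,0)$, comparison with (\ref{free}) gives
$\alpha\leq Ce^{-1/(CT)}$. For small $T$, the data with $\alpha$ equal to twice this
bound are admissible and cannot be steered to $(\op,0)$. After enlarging $C$, this proves
the upper bound for $\delta(T)$.

Finally, assume (\ref{collar}), and take data in $\mathcal D$ at distance at most $\delta$
from $(\op,0)$. By the Sobolev embedding and continuity in time, there is $t_0\in(0,T/4)$
such that the free solution $Y^0$ exists on $[0,2t_0]$ and
$\|Y^0(t_0)-(\op,0)\|\leq C\delta$. Let $\delta=e^{-C'/T}$ with $C'$ large. Proposition
\ref{local}, with $\tau=T/2$, gives a local solution with positive density which joins
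$Y^0(t_0)$ to $(\op,0)$. By Proposition \ref{ext}, $\delta(T)\geq e^{-C'/T}$. \epf

\begin{thebibliography}{99}\small

\bibitem{AS} A.A. Agrachev, A.V. Sarychev, {\it Navier-Stokes equations: controllability
by means of low modes forcing}, J. Math. Fluid Mech., 7(2005), 108--152.

\bibitem{ACU} F. Alabau-Boussouira, P. Cannarsa, C. Urbani, {\it Exact controllability to
eigensolutions for evolution equations of parabolic type via bilinear control}, NoDEA
Nonlinear Differential Equations Appl., 29(2022), Paper No. 38.

\bibitem{Ch} M. Chapouly, {\it Global controllability of nonviscous and viscous
Burgers-type equations}, SIAM J. Control Optim., 48(2009), 1567--1599.

\bibitem{CG} F.W. Chaves-Silva, S. Guerrero, {\it A uniform controllability result for the
Keller-Segel system}, Asymptot. Anal., 92(2015), 313--338.

\bibitem{Co} J.-M. Coron, {\it Control and nonlinearity}, Mathematical Surveys and
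Monographs, Vol. 136, American Mathematical Society, Providence, 2007.

\bibitem{CMS} J.-M. Coron, F. Marbach, F. Sueur, {\it Small-time global exact
controllability of the Navier-Stokes equation with Navier slip-with-friction boundary
conditions}, J. Eur. Math. Soc., 22(2020), 1625--1673.

\bibitem{FG2} E. Fern\'andez-Cara, S. Guerrero, {\it Global Carleman inequalities for
parabolic systems and applications to controllability}, SIAM J. Control Optim., 45(2006),
1395--1446.

\bibitem{FG} E. Fern\'andez-Cara, S. Guerrero, {\it Null controllability of the Burgers
system with distributed controls}, Systems Control Lett., 56(2007), 366--372.

\bibitem{FI} A.V. Fursikov, O.Yu. Imanuvilov, {\it Controllability of evolution
equations}, Lecture Notes Series, Vol. 34, Seoul National University, Seoul, 1996.

\bibitem{GI} S. Guerrero, O.Yu. Imanuvilov, {\it Remarks on global controllability for the
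Burgers equation with two control forces}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire,
24(2007), 897--906.

\bibitem{GZ} B.Z. Guo, L. Zhang, {\it Local exact controllability to positive trajectory
for parabolic system of chemotaxis}, Math. Control Relat. Fields, 6(2016), 143--165.

\bibitem{KKM} B. Knaster, C. Kuratowski, S. Mazurkiewicz, {\it Ein Beweis des
Fixpunktsatzes f\"ur $n$-dimensionale Simplexe}, Fund. Math., 14(1929), 132--137.

\bibitem{LSN} H.A. Levine, B.D. Sleeman, M. Nilsen-Hamilton, {\it A mathematical model for
the roles of pericytes and macrophages in the initiation of angiogenesis. I}, Math.
Biosci., 168(2000), 77--115.

\bibitem{Ma} F. Marbach, {\it Small time global null controllability for a viscous Burgers'
equation despite the presence of a boundary layer}, J. Math. Pures Appl., 102(2014),
364--384.

\bibitem{Ma2} F. Marbach, {\it Time-iteration methods for controllability},
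arXiv:2602.19272.

\bibitem{MMP} P. Michel, S. Mischler, B. Perthame, {\it General relative entropy
inequality: an illustration on growth models}, J. Math. Pures Appl., 84(2005), 1235--1260.

\bibitem{TY} Q. Tao, Y. Yang, {\it Small-time global boundary controllability of
chemotaxis-fluid systems under nonnegativity constraints}, arXiv:2611.39578.

\bibitem{TZ} Q. Tao, M. Zhang, {\it Exact controllability to nonnegative trajectory for a
chemotaxis system}, arXiv:2109.02305.

\end{thebibliography}
\end{document}
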